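# Asymptotic Sufficiency of Supervised–Residual Dimension Reduction in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit of rotation-invariant prediction from the sample covariance and the predictor–response cross-covariance is determined when the numbers of predictors and observations grow proportionally. The predictors follow a factor model with a fixed number of factors, bounded loadings, and well-conditioned Gaussian noise. The spectrum has a regular bulk and finitely many spikes. The factors need only have finite fourth moments, and the response may depend on them in any way. We show that no invariant rule based on the two matrices asymptotically improves on an explicit finite-dimensional Gaussian experiment. This holds even if the rule is tuned to the true parameters and is nonlinear in the whole new predictor. The scores of Supervised–Residual Dimension Reduction (SRDR), followed by their best prediction rule, attain the bound for every bounded loss as the sample size and then the Krylov order increase. Attainment requires that detectable spikes missed by the cross-covariance lie above the bulk. The information added by the residual block is given in closed form.

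## 1 Introduction

Many methods for high-dimensional prediction use the training predictors only through the sample covariance $\widehat\Sigma$ and the cross-covariance $\widehat C$ with a few response features. Principal component analysis (PCA) uses the first matrix, and partial least squares (PLS) uses the Krylov space generated by both (Helland 1988). Continuum regression, principal covariates regression, envelopes, and linear optimal low-rank projection combine them in other ways (Stone and Brooks 1990; de Jong and Kiers 1992; Cook et al. 2013; Vogelstein et al. 2021). All of these methods commute with rotations of the predictors. The variety of proposals raises the question of whether one combination retains everything that the others can use.

Sufficient dimension reduction seeks scores that preserve the conditional law of the response (Li 1991; Cook 2007). When $p$ is comparable to $n$ and the signal is dense and bounded, the required directions generally cannot be estimated consistently. An attainable goal is then to preserve all the predictive information that can be learned from the sample.

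Zhong et al. (2026) proposed Supervised–Residual Dimension Reduction (SRDR), which joins a block Krylov space to the leading principal directions in its orthogonal complement. They make no sufficiency claim, and their perturbation bounds need an accurate covariance estimate. Their simulations show large gains over PLS in some designs and none in others. They leave open when the residual block is useful.

The closest optimality results concern linear prediction or particular estimation losses. Dicker (2016) treats ridge regression with isotropic predictors. Ledoit and Péché (2011) and Donoho et al. (2018) treat equivariant covariance estimation. Lecoiu et al. (2026) and Stark et al. (2026) study optimality among spectral filters in linear regression, and Lu et al. (2026) connect optimal filters with Krylov approximation. Mondelli et al. (2022) combine one linear and one spectral estimator under an isotropic design. Barbier et al. (2023) and Dudeja et al. (2024) study spike estimation in rotationally invariant noise. These results do not identify a loading space that serves nonlinear responses and all bounded losses at once.

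The present analysis identifies such a space in a factor model with well-conditioned Gaussian noise, bounded loadings, a regular bulk spectrum, and finitely many spikes. Theorem 3.1 bounds the risk of every invariant rule and every equivariant reduction of bounded dimension computed from $(\widehat\Sigma,\widehat C)$. Theorem 3.2 shows that SRDR scores attain the bound as the Krylov order grows, provided that the detectable spikes missed by the cross-covariance lie above the bulk. It also gives the exact limiting contribution of the residual block.

The main tool is a finite-sample inequality. It shows that the coordinates of a few fixed vectors in the sample eigenbasis are nearly rotation invariant within narrow spectral bands. The passage to nonlinear rules adapts the two-copy argument for random projections of Diaconis and Freedman (1984).

## 2 Methods

### 2.1 Problem setup

The training sample consists of $n$ independent copies of $(X,Y)$, where

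$$X=BF+E,\qquad E\sim N_p(0,\Psi),\qquad E\perp(F,Y).$$

The law of $(F,Y)$ is fixed. The factor $F\in\mathbb R^d$ has mean zero, covariance $I_d$, and finite fourth moments. Its first $q\ge1$ coordinates are the response features $h(Y)$, and the others are unobserved. This is a choice of coordinates, since features can be appended to the factors with zero loadings before whitening.

Partition $B=[B_1,B_2]$ accordingly. Then $B_1$ is the population cross-covariance. The covariance left after linear regression on $h(Y)$ is

$$\Omega=\Psi+B_2B_2^\top .$$

The following assumptions are made as $n\to\infty$.

**(A1)** $p/n\to\gamma\in(0,\infty)$. For a constant $K\ge1$, $p\le Kn$, $K^{-1}I\preceq\Psi\preceq KI$, and $\|B\|\le K$.

**(A2)** The empirical eigenvalue law of $\Omega$ converges to $\alpha$. A fixed number of eigenvalues converge to points outside $\operatorname{supp}\alpha$, called spikes. The others approach $\operatorname{supp}\alpha$ uniformly. The matrix measure $B^\top\mathbf 1(\Omega\in\cdot)B$ converges weakly to $\eta$.

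**(A3)** The function $\chi(t)=\gamma\int s^2(t-s)^{-2}\,\alpha(ds)$ is at least one on $\operatorname{supp}\alpha$.

Assumption (A3) is the regularity required of the bulk. It holds, with $\chi=\infty$, if $\alpha$ consists of finitely many atoms and finitely many intervals with density bounded below.

### 2.2 The supervised–residual embedding

Let $X_c$ be the centered predictor matrix. Let $H$ contain the centered response features, orthogonalized by Gram–Schmidt so that $H^\top H=nI_q$. Put $\widehat\Sigma=X_c^\top X_c/n$ and $\widehat C=X_c^\top H/n$. For $a\ge1$, let $P_a$ be the orthogonal projector onto

$$\mathcal K_a=\operatorname{col}[\widehat C,\widehat\Sigma\widehat C,\ldots,\widehat\Sigma^{a-1}\widehat C].$$

The SRDR space $\widehat{\mathcal S}(a,b)$ is spanned by $\mathcal K_a$ and the $b$ leading eigenvectors of $(I-P_a)\widehat\Sigma(I-P_a)$. Arithmetic is exact, and ties are broken uniformly at random.

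### 2.3 Competing procedures

A *moment rule* is a measurable prediction $g(\widehat\Sigma,\widehat C,x)$ at a new predictor $x$ such that, for every orthogonal $O$,

$$g(O\widehat\Sigma O^\top,O\widehat C,Ox)=g(\widehat\Sigma,\widehat C,x).$$

A *moment reduction* is a measurable subspace $\widehat{\mathcal S}(\widehat\Sigma,\widehat C)$ that becomes $O\widehat{\mathcal S}$ under the same transformation. Both may also use the training responses and independent randomization. They may be designed with full knowledge of $B$, $\Psi$, and the law of $(F,Y)$.

For a loss $\ell$ with values in $[0,1]$, $\operatorname{Risk}(g)$ denotes the expected loss on a new pair $(X,Y)$, conditional on the training sample.

### 2.4 Prediction in the embedded space

For a subspace $\mathcal S$ with basis matrix $Q$, define its information matrix

$$J(\mathcal S)=B^\top Q(Q^\top\Omega Q)^{-1}Q^\top B .$$

Put $D=\operatorname{diag}(0_q,I_{d-q})$. Let $\mathcal R(J)$ be the Bayes risk for $Y$ given

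$$J^{1/2}F+N(0,\,I-J^{1/2}DJ^{1/2}).$$

The Bayes risk given the scores $Q^\top X$ equals $\mathcal R\{J(\mathcal S)\}$. To see this, normalize $Q^\top\Omega Q=I$ and put $G=Q^\top B$. The scores are then $GF+N(0,I-GDG^\top)$. If $G'^\top G'\preceq G^\top G$, then $G'=TG$ for a contraction $T$. Multiplying by $T$ and adding $N(0,I-TT^\top)$ turns the observation for $G$ into that for $G'$.

The same argument shows that $\mathcal R$ is nonincreasing in the Loewner order. By (A1), the noise covariances above are uniformly nonsingular. Hence $\mathcal R$ is continuous, uniformly over losses.

## 3 Theoretical Properties

### 3.1 Limiting information matrices

Put

$$\psi(w)=w+\gamma w\int\frac{s}{w-s}\,\alpha(ds).$$

For $\operatorname{Im}z>0$, the Marchenko–Pastur equation $\psi(\omega)=z$ has a unique solution $\omega(z)$ in the upper half-plane. For $t>0$, define probability measures by

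$$\int\frac{k_t(d\lambda)}{z-\lambda}=\frac{\omega(z)}{z\{\omega(z)-t\}},\qquad \mu=\int k_t\,\alpha(dt).$$

The measure $k_t$ describes how a population eigenvector with eigenvalue $t$ spreads over the sample spectrum. The measure $\mu$ is the limiting sample eigenvalue law.

Let $\eta_{\cdot1}$ denote the first $q$ columns of $\eta$, and $\eta_{11}$ its leading $q\times q$ block. Let $M$ and $N$ be the densities with respect to $\mu$ of the absolutely continuous parts of

$$\nu_{WC}=\int k_t\,t^{-1}\eta_{\cdot1}(dt),\qquad 
\nu_{CC}=\int k_t\,\{\eta_{11}(dt)+\gamma t\,\alpha(dt)I_q\}.$$

In particular, $N\succeq(\gamma/K)I_q$.

A spike $\theta$ is *supercritical* if $\chi(\theta)<1$. This is the usual threshold for a sample outlier (Baik et al. 2005; Bai and Yao 2012). Let $\theta_j$ be the distinct supercritical spikes and $m_j$ their multiplicities. Put $\eta^j=\eta(\{\theta_j\})$ and $r_j=\operatorname{rank}\eta^j_{11}$. With $\dagger$ denoting the pseudoinverse, define

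$$J_*=\int\lambda\,M(\lambda)N(\lambda)^{-1}M(\lambda)^\top\mu(d\lambda)+\sum_j\frac{1-\chi(\theta_j)}{\theta_j}\,\eta^j,$$

$$J_{\rm res}=\sum_j\frac{1-\chi(\theta_j)}{\theta_j}\Big\{\eta^j-\eta^j_{\cdot1}(\eta^j_{11})^\dagger(\eta^j_{\cdot1})^\top\Big\},\qquad b_0=\sum_j(m_j-r_j).$$

### 3.2 Optimal risk and sufficiency

The first main result bounds all the competitors of Section 2.3.

**Theorem 3.1** (Limit of prediction from moments)**.** *Assume (A1)–(A3).*

*(a) For every loss with values in $[0,1]$ and every sequence of moment rules,*

$$\operatorname{Risk}(g_n)\ge\mathcal R(J_*)-o_P(1).$$

*(b) For every sequence of moment reductions of bounded dimension,*

$$J(\widehat{\mathcal S}_n)\preceq J_*+o_P(1)I_d .$$

Part (a) allows any dependence on all $p$ coordinates of the new predictor. Part (b) allows any learner after the reduction, including one that knows the joint law of the scores and the response.

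The second result shows that SRDR attains these bounds and separates the contributions of its blocks.

**Theorem 3.2** (Information in the two blocks)**.** *Assume (A1)–(A3), and let $\varepsilon>0$. There is $a_0$ such that the following hold for each fixed $a\ge a_0$, with probability tending to one.*

*(a) The supervised block satisfies*

$$\|J(\mathcal K_a)-(J_*-J_{\rm res})\|\le\varepsilon .$$

*(b) Suppose that every $\theta_j$ with $m_j>r_j$ lies above $\operatorname{supp}\alpha$. Then, for each fixed $b\ge b_0$,*

$$\|J\{\widehat{\mathcal S}(a,b)\}-J_*\|\le\varepsilon .$$

The matrix $J_{\rm res}$ is nonzero exactly when, in the limit, a supercritical eigenspace contains a direction orthogonal to $B_1$ but not to $B$. Subcritical spikes and bulk directions can still be informative, but the Krylov block already contains what can be learned about them. The proofs of both theorems are in Appendix A.6. Continuity of $\mathcal R$ gives the following consequence.

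**Corollary 3.3** (Asymptotic sufficiency)**.** *Under the assumptions of Theorem 3.2(b), for every $\varepsilon>0$ there is a fixed order $a$ with the following property. For every loss with values in $[0,1]$ and every sequence of moment rules,*

$$\mathbb P\Big[\mathcal R\big(J\{\widehat{\mathcal S}(a,b_0)\}\big)\le\operatorname{Risk}(g_n)+\varepsilon\Big]\to1 .$$

Thus $aq+b_0$ scores replace the whole predictor. Their number depends on neither $n$ nor the loss.

*Remark 3.4* (Learning the downstream rule). For finitely many classes, the Bayes error of the scores is attainable from data. Hold out $m$ observations, with $m\to\infty$ and $m=o(n)$. Minimize their error over the first $m$ members of a fixed countable family of classifiers that is dense in measure. For an orthonormal basis, the law of the scores and $Y$ ranges over a set that is compact in total variation. The approximation error therefore vanishes uniformly, and the estimation error is $O_P\{(\log m/m)^{1/2}\}$.

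### 3.3 A finite-sample bound

The lower bounds must exclude procedures that exploit individual bulk eigenvectors in an irregular, data-dependent way. The next result does this without assumptions on the shape of the spectrum.

**Proposition 3.5** (Equivariant estimation within spectral bands)**.** *Let $nS$ be Wishart with any number of degrees of freedom and covariance $\Omega\succeq K^{-1}I$, where $K\ge1$ and $p\le Kn$. Fix $C\in\mathbb R^{p\times q}$, $v\in\mathbb R^p$, $\kappa>0$, and a partition of $\mathbb R$ into intervals of length $\delta\le1$.*

*For each interval $I$, let $\Pi_I$ be the spectral projector of $S$ and $p_I$ its rank. Let $v_I$ be the component of $\Pi_Iv$ orthogonal to $\operatorname{col}(\Pi_IC)$. Call $I$ light if $\|v_I\|^2\le\kappa(p_I-q)/n$. Then every rotation-equivariant vector $\widehat w(S,C)$ with $\|\widehat w\|\le1$ satisfies, for all $\varepsilon>0$,*

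$$\mathbb P\Big(\Big|\widehat w^\top\sum_{I\ \rm light}v_I\Big|>\varepsilon\Big)\le e^{-n}+2\exp\Big[n\Big\{14K(q+1)\sqrt\delta-\frac{\varepsilon^2}{2\kappa}\Big\}\Big].$$

For narrow bands, an estimator can therefore correlate with $v$ in only two ways. It can use the filtered directions $\Pi_IC$, or it can use bands in which few eigenvectors carry much of $v$. These become the supervised and residual blocks. The proof is in Appendix A.1.

## 4 Examples

### 4.1 Complete response features

If $d=q$, then $J_{\rm res}=0$. This case includes Gaussian linear regression and Gaussian classes with a common covariance, subject to (A1)–(A3). The Krylov block alone is then asymptotically sufficient. This is consistent with the common-covariance experiments of Zhong et al. (2026), in which SRDR did not improve on PLS.

### 4.2 The XOR mixture

Let $\Psi=I$. Take two equally likely classes $y=1,2$, each a balanced mixture with centers $\pm\sqrt{2\beta}\,v_y$, where $v_1,v_2$ are orthonormal. Then $B_1=0$, and $\Omega$ has a double spike at $1+\beta$. Hence

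$$J_*=J_{\rm res}=\frac{\beta(1-\gamma/\beta^2)_+}{1+\beta}\operatorname{diag}(0,1,1).$$

The limiting Bayes rule compares the absolute values of the last two coordinates. With $\Phi$ the standard normal distribution function, its error is

$$2\Phi(\sqrt\iota)\,\Phi(-\sqrt\iota),\qquad \iota=\frac{(\beta^2-\gamma)_+}{\beta+\gamma}.$$

Every Krylov space of fixed order has limiting error $1/2$.

After centering and scaling, the XOR design of Zhong et al. (2026) has $\gamma=10$ and $\beta\approx9.88$. The optimal limiting error is then about $0.035$. Their reported errors at $n=100$, with a fitted quadratic classifier, are $0.055$ for SRDR and $0.504$ for PLS.

This example also shows that the restriction to pooled moments is necessary. If $\gamma/2<\beta^2\le\gamma$, no moment rule asymptotically beats chance. Within one class, however, the spike strength is $2\beta$ and the aspect ratio is $2\gamma$, so classwise PCA is supercritical.

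## 5 Discussion

In the model studied here, the information available to invariant methods in $(\widehat\Sigma,\widehat C)$ lies in two places: the Krylov sequence and the outlying principal directions. SRDR collects both when the outliers missed by the cross-covariance are leading ones. If they lie below the bulk or in a gap, the proof shows that joining all outlying eigenvectors of $\widehat\Sigma-\widehat C\widehat C^\top$ to the Krylov space attains $J_*$.

The results concern the best use of the scores. They do not assert that least squares or discriminant analysis refitted on the same observations attains the bound. The Krylov order increases after the sample size, so Theorem 3.2(a) does not describe orders large enough to find a hidden spike by power iteration. Sparse methods, full-rank differences between class covariances, and unbounded loadings are not covered.

## Appendix A Technical results and proofs

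### A.1 Proof of the finite-sample bound

*Proof of Proposition 3.5.* Write $S=V\Lambda V^\top$, choosing the eigenbasis uniformly among the possible ones, and condition on $\Lambda$. Put $\Gamma=V^\top\Omega^{-1}V$. The Gaussian likelihood shows that $V$ has Haar density proportional to $\exp\{-\frac n2\operatorname{tr}(\Gamma\Lambda)\}$, also when $S$ is singular.

The intervals divide the coordinates into blocks. For each nonempty block, let $\sigma_I$ be the difference between the largest and smallest eigenvalues of the diagonal block $\Gamma_I$.

*Step 1: the diagonal blocks are nearly scalar.* We show that

$$\mathbb P\Big(\sum_I\sigma_I>28K\delta^{-1/2}\Big)\le e^{-n}.\tag{1}$$

For symmetric $A$, define

$$\Xi(A)=\frac2n\log\int_{O(p)}\exp\{-\tfrac n2\operatorname{tr}(\Gamma A)\}\,dV .$$

This is a symmetric convex function of the eigenvalues of $A$, with partial derivatives in $[-K,0]$. Suppose that

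$$\operatorname{tr}A=\operatorname{tr}\Lambda,\qquad \operatorname{tr}(A-x)_+\le\operatorname{tr}(\Lambda-x)_++4\quad\text{for all }x.\tag{2}$$

The sum of the $i$ largest eigenvalues of $A$ is $\min_x\{ix+\operatorname{tr}(A-x)_+\}$. It therefore exceeds the corresponding sum for $\Lambda$ by at most $4$.

By symmetry and convexity, the gradient $(e_i)$ of $\Xi$ at the decreasingly ordered eigenvalues of $A$ is nonincreasing. Convexity and summation by parts give

$$\Xi(A)-\Xi(\Lambda)\le\sum_{i<p}(e_i-e_{i+1})\sum_{j\le i}\{\lambda_j(A)-\lambda_j(\Lambda)\}\le4K .$$

Choose unit vectors $u_I,u_I'$ in each block. Put $\Delta=\bigoplus_I(u_Iu_I^\top-u_I'u_I'^\top)$ and $A=\Lambda-\sqrt\delta\,\Delta$. Each block keeps its trace. A block whose interval is farther than $\sqrt\delta$ from $x$ thus contributes equally to the two traces in the inequality of (2). There are at most $2\delta^{-1/2}+2$ other blocks, and each adds at most $\sqrt\delta$. Hence (2) holds, and

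$$\mathbb E\exp\{\tfrac n2\sqrt\delta\operatorname{tr}(\Gamma\Delta)\}\le e^{2Kn}.$$

Let the unit vectors range over $1/2$-nets, giving at most $25^p$ choices of $\Delta$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ all choices satisfy $\operatorname{tr}(\Gamma\Delta)\le14K\delta^{-1/2}$. The net points nearest the extreme eigenvectors of the blocks give $\operatorname{tr}(\Gamma\Delta)\ge\frac12\sum_I\sigma_I$. This proves (1).

*Step 2: near invariance.* Let $\mathcal H=\prod_IO(p_I)$, $k=q+1$, and $y=V^\top[C,v]$. Condition on the coset $V\mathcal H$, which determines every $\sigma_I$. Then $y$ ranges over one $\mathcal H$-orbit.

Any two points of the orbit are related by some $T\in\mathcal H$ that is a product of at most $k$ reflections in each block. Each block of $T\Lambda T^\top-\Lambda$ has trace zero, rank at most $2k$, and norm at most $\delta$. Subtracting from $\Gamma_I$ the midpoint of its spectrum shows that the map $V\mapsto VT$ changes the log density by at most $\frac12nk\delta\sum_I\sigma_I$.

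This map preserves Haar measure and carries the fiber over one point of the orbit to the fiber over the other. Outside the event in (1), the density of $y$ relative to the uniform law on its orbit is therefore at most $\exp(14Kk\sqrt\delta\,n)$. For an independent Haar element $R\in\mathcal H$ and every measurable set $\mathcal E$,

$$\mathbb P(y\in\mathcal E)\le e^{-n}+e^{14Kk\sqrt\delta\,n}\,\mathbb P(Ry\in\mathcal E).\tag{3}$$

*Step 3: concentration.* By equivariance, $w=V^\top\widehat w$ is a function of $\Lambda$ and the first $q$ columns of $y$. Under the law of $Ry$, condition on these columns and on the Gram matrices of the blocks of $y$. This fixes $w$ and the set of light intervals.

The coordinate vectors of the $v_I$ are now independent and uniform on spheres in spaces of dimension at least $p_I-q$. A uniform unit vector $u\in\mathbb R^m$ satisfies $\mathbb Ee^{z^\top u}\le e^{\|z\|^2/(2m)}$. The sum over light intervals is thus sub-Gaussian with variance parameter at most $\kappa/n$. Its absolute value exceeds $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/(2\kappa)}$. Now apply (3). □

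### A.2 Reduction to a Wishart model

Put $S=\widehat\Sigma-\widehat C\widehat C^\top$. By induction, $S$ and $\widehat\Sigma$ generate the same Krylov spaces from $\widehat C$. They also have the same residual covariance for $a\ge1$.

**Lemma A.1** (Reference law)**.** *It suffices to prove Theorems 3.1 and 3.2 when $S$ and $\widehat C$ are independent and*

$$nS\sim W_p(n-1-q,\Omega),\qquad \widehat C=B_1+n^{-1/2}\Omega^{1/2}Z,\tag{4}$$

*where $Z$ is standard Gaussian. The law of the new observation is unchanged.*

*Proof.* Condition on the training factors and responses. Express $X_c$ in an orthonormal basis of $\mathbf 1_n^\perp$ that starts with the Gram–Schmidt basis of the centered factor columns. The rows are then independent Gaussians with covariance $\Psi$. The first $d$ rows have mean $\sqrt n\,TB^\top$, and the others have mean zero. Here $T$ is the Cholesky factor of the sample factor covariance, so $T=I+O_P(n^{-1/2})$.

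The first $q$ rows form $\sqrt n\,\widehat C^\top$, and the scatter matrix of the remaining rows is $nS$. Denote the resulting law by $\mathbb P_T$. Any two sequences $T_n=I+O(n^{-1/2})$ give mutually contiguous laws, because the Gaussian mean shift is bounded.

The law (4) arises by fixing $H$ and drawing the unobserved factors as standard Gaussians. It is therefore also a mixture of laws $\mathbb P_T$ with $T=I+O_P(n^{-1/2})$. If events have vanishing probability under (4), they have vanishing probability along some deterministic sequence $T_n=I+O(n^{-1/2})$. By contiguity, the same holds along all such sequences.

Each assertion of the theorems states that certain failure probabilities vanish, for arbitrary sequences of procedures. Fix $c$, and for each $n$ choose nearly worst values of the factors, responses, and randomization subject to $\|T-I\|\le cn^{-1/2}$. Apply the preceding paragraph to this sequence, and then let $c\to\infty$. □

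We now work under (4). We also replace $(B,\Psi)$ by $(OB,O\Psi O^\top)$, with $O$ Haar distributed. Invariance ensures that the laws of the risks and information matrices do not change.

Call a random vector *observable* if it is conditionally independent of $O$ given $(S,\widehat C)$. Proposition 3.5 applies to observable vectors, with $C=\widehat C$ and $v$ a rotated population vector. Indeed, condition on the unrotated $\widehat C$, and let $V$ be the unrotated eigenbasis. Then $OV$ is Haar and independent of the unrotated variables. Given $OV$ and the auxiliary randomization, the eigen-coordinates of an observable vector depend only on $\Lambda$ and the eigen-coordinates of $\widehat C$. This is all that Step 3 uses.

### A.3 Spectral limits

Two standard results are needed. First, for nonreal $z$ and bounded vectors $u,v$ independent of $S$ given $O$,

$$u^\top(z-S)^{-1}v-\frac{\omega}{z}\,u^\top(\omega-\Omega)^{-1}v\to0,\qquad 
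\frac1n\operatorname{tr}\{\Omega(z-S)^{-1}\}\to1-\frac\omega z\tag{5}$$

in probability. The empirical eigenvalue law of $S$ converges to $\mu$ (Rubio and Mestre 2011).

Second, the points $\lambda_j=\psi(\theta_j)>0$ have disjoint neighborhoods outside $\operatorname{supp}\mu$. With probability tending to one, the $j$th neighborhood contains exactly $m_j$ eigenvalues of $S$, all converging to $\lambda_j$. If $\theta_j$ lies above $\operatorname{supp}\alpha$, the only larger eigenvalues are those attached to larger spikes (Bai and Silverstein 1999; Bai and Yao 2012).

Let $\Pi_j$ be the corresponding spectral projectors and $\Pi=\sum_j\Pi_j$. We also use that $\|S\|$ has bounded moments and is bounded by a constant with probability tending to one. Put

$$W=\Omega^{-1}B,\qquad J_0=\lim W^\top\Omega W .$$

Then $J(\mathcal S)$ is the Gram matrix of the projection of $W$ onto $\mathcal S$ in the $\Omega$-inner product.

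**Lemma A.2** (Spectral measure)**.** *The matrix measure $[\widehat C,W]^\top\mathbf 1(S\in\cdot)[\widehat C,W]$ converges weakly in probability to a measure $\nu$. Its blocks are $\nu_{CC}$, $\nu_{WC}$, and $\nu_{WW}=\int k_tt^{-2}\eta(dt)$. Apart from atoms at the $\lambda_j$, $\nu$ is absolutely continuous with respect to $\mu$. Only $t=\theta_j$ contributes to the atom at $\lambda_j$, and*

$$k_{\theta_j}(\{\lambda_j\})=\theta_j\{1-\chi(\theta_j)\}/\lambda_j .$$

*The measure $\mu$ has infinite support.*

*Proof.* Convergence follows from (4), (5), and the law of large numbers for Gaussian quadratic forms. The remaining argument is of the kind used by Biane (1997).

At almost every $x>0$, the Lebesgue density of $k_t$ is $t\operatorname{Im}\omega/(\pi x|\omega-t|^2)$, with $\omega=\omega(x+i0)$. Its zero set does not depend on $t$, up to null sets. The mass at zero vanishes exactly when $\omega(iy)\to0$ as $y\downarrow0$, which also does not depend on $t$. These two parts of $k_t$ are therefore dominated by $\mu$.

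The remaining singular part is carried by points $x>0$ with $\omega(x+iy)\to t$. The equation $z=\psi(\omega)$ gives

$$\frac{\operatorname{Im}z}{\operatorname{Im}\omega}=1-\gamma\int\frac{s^2\,\alpha(ds)}{|\omega-s|^2},\qquad 
\frac{z-z'}{\omega-\omega'}=1-\gamma\int\frac{s^2\,\alpha(ds)}{(\omega-s)(\omega'-s)}.$$

Cauchy–Schwarz yields $|z-z'|\le2|\omega-\omega'|$, so there is at most one such $x$. If it is an atom, then $y/|\omega(x+iy)-t|$ is bounded below. The first identity and Fatou's lemma then give $\chi(t)<1$.

By (A2) and (A3), the only relevant values of $t$ with this property are the $\theta_j$. Near $\lambda_j$, $\omega$ is the analytic inverse of $\psi$, and $\psi'=1-\chi$. Taking the residue gives the stated mass. Finally, $\mu$ has positive mean and no nonzero atom, so its support is infinite. □

### A.4 The learnable part of a direction

In the next two sections, $\varepsilon\in(0,1)$ is fixed while $n\to\infty$. Random bounds written $O(\cdot)$ hold with probability tending to one, with constants independent of $\varepsilon$.

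**Lemma A.3** (Decomposition)**.** *There are finitely many fixed $q\times d$ matrices $A_k$ such that*

$$W_\parallel=\sum_kS^k\widehat CA_k+\Pi W,\qquad W_\perp=W-W_\parallel$$

*have the following properties.*

*(a) $\|W_\parallel\|=O(1)$. Both $W_\parallel^\top SW_\parallel$ and $W_\parallel^\top SW$ equal $J_*+O(\varepsilon)$.*

*(b) $\|W_\perp^\top\widehat w\|=O(\varepsilon)$ for every sequence of observable vectors with $\|\widehat w\|\le1$.*

*Proof.* Let $\tau=N^{-1}M^\top$, extended by zero at the $\lambda_j$. Positivity of $\nu$ implies $\tau\in L^2(\nu_{CC})$. Since $\nu$ has compact support, there is a polynomial $\sum_k\lambda^kA_k$ within $\varepsilon$ of $\tau$ in this space. Part (a) follows from Lemma A.2 and the identity

$$J_*=\int\lambda\,\tau^\top N\tau\,d\mu+\sum_j\lambda_j\nu_{WW}(\{\lambda_j\}).$$

For (b), choose $\kappa$ so large that every set of $\mu$-measure at most $\operatorname{tr}\nu_{WW}(\mathbb R)/(\gamma\kappa)$ has mass at most $\varepsilon^2$ under the absolutely continuous part of $\operatorname{tr}\nu_{WW}$.

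Next choose intervals of length $\delta$ whose endpoints avoid the atoms of $\mu$ and $\nu$. Take $\delta$ small enough that:

1. $14K(q+1)\sqrt\delta<\varepsilon^2/(2\kappa)$;
2. every interval containing some $\lambda_j$ has $\mu$-measure zero;
3. the $L^2(\nu_{CC})$ projection of $\tau$ onto step functions is within $\varepsilon$ of $\tau$.

On an interval with $\mu(I)>0$, this projection equals $\tau_I=\nu_{CC}(I)^{-1}\nu_{WC}(I)^\top$. The inverse exists because $N\succeq(\gamma/K)I_q$. The coefficients of the least-squares regression of $\Pi_IW$ on $\Pi_I\widehat C$ therefore converge to $\tau_I$. The sum of the fitted values is $\sum_kS^k\widehat CA_k+O(\varepsilon)$. The intervals with $\mu(I)=0$ together contribute $\Pi W+o_P(1)$ to $W$.

For a column $v$ of $W$, the corresponding column of $W_\perp$ is thus $\sum_{\mu(I)>0}v_I+O(\varepsilon)$. Proposition 3.5 controls the light intervals. With probability tending to one, every other interval in this sum satisfies $\operatorname{tr}\nu_{WW}(I)\ge\gamma\kappa\mu(I)$. By the choice of $\kappa$, their total contribution has norm $O(\varepsilon)$. □

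Since $W^\top SW\to J_0$, part (a) also gives

$$W_\perp^\top SW_\parallel=O(\varepsilon),\qquad W_\perp^\top SW_\perp=J_0-J_*+O(\varepsilon).\tag{6}$$

In particular, $J_0\succeq J_*$.

### A.5 Passage to a new observation

Given $O$, let $x_1,x_2\sim N(0,\Omega)$ be independent of each other and of the training data. Put $\mathbf x=[x_1,x_2]$ and $S^+=S+\mathbf x\mathbf x^\top/n$. A superscript $+$ marks quantities computed from $S^+$. All preceding results apply to $(S^+,\widehat C)$.

Given $(S^+,\widehat C,O)$, the Gaussian rows forming $S^+$ are uniformly distributed among the matrices with that scatter. This has two consequences. First, $\mathbf x$ is conditionally independent of $O$ given $(S^+,\widehat C)$. Second, let $\mathcal V$ have a fixed number of columns and be conditionally independent of $\mathbf x$ given $S^+$. Conditionally on $(\mathcal V,S^+)$,

$$(\mathcal V^\top x_i)_{i=1,2}\overset d=\big((\mathcal V^\top S^+\mathcal V)^{1/2}\zeta_i\big)_{i=1,2}.\tag{7}$$

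Here $(\zeta_1,\zeta_2)$ is $\sqrt n$ times a corner of a Haar matrix. It converges, with all moments, to two independent standard Gaussian vectors.

**Lemma A.4** (In-sample and out-of-sample scores)**.** *There are fixed monic polynomials $\pi_k$ of degree $k$ with the following property. For fixed $a$, put*

$$\mathcal V^+=\big[\{(S^+)^k\widehat C\}_{k<a},\ \{\Pi_j^+W\}_j,\ W\big],\qquad 
\mathcal V=\big[\{\pi_k(S)\widehat C\}_{k<a},\ \{\tfrac{\lambda_j}{\theta_j}\Pi_jW\}_j,\ W\big].$$

*Then $(\mathcal V^+-\mathcal V)^\top x_i\to0$ in every $L^r$, $r<\infty$. Moreover, $\mathcal V^\top\Omega\mathcal V$ and $(\mathcal V^+)^\top S^+\mathcal V^+$ have the same constant limit in probability.*

*Proof.* For a column $v$ of $[\widehat C,W]$, the resolvent identity gives

$$\mathbf x^\top(z-S^+)^{-1}v=G(z)\,\mathbf x^\top(z-S)^{-1}v,$$

where

$$G(z)=I_2+\tfrac1n\mathbf x^\top(z-S^+)^{-1}\mathbf x=\{I_2-\tfrac1n\mathbf x^\top(z-S)^{-1}\mathbf x\}^{-1}.$$

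By (5) and concentration of quadratic forms, $G(z)\to\{z/\omega(z)\}I_2$ for nonreal $z$. On contours separated from both spectra, $G$ is Lipschitz with a bounded constant, so convergence is uniform. The integral of $\|\mathbf x^\top(z-S)^{-1}v\|$ along such a contour is $O_P(1)$.

Multiply by $z^k$ and integrate over a large circle. This gives the assertion for the Krylov columns, with $\pi_k$ the polynomial part of $z^{k+1}/\omega(z)$ at infinity. Integration over a small circle around $\lambda_j$ gives the assertion for $\Pi_j^+W$. Both sets of scores have bounded moments, by (7) and by independence respectively. Convergence therefore holds in $L^r$.

By Lemma A.2, $(\mathcal V^+)^\top S^+\mathcal V^+$ has a constant limit $\Theta$. By (7), the vectors $\mathcal V^\top x_i$ converge with all moments to independent $N(0,\Theta)$ vectors. For columns $u,v$ of $\mathcal V$,

$$\mathbb E(u^\top\Omega v)=\mathbb E(u^\top x_1\,v^\top x_1),\qquad 
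\mathbb E(u^\top\Omega v)^2=\mathbb E\prod_{i=1}^2(u^\top x_i\,v^\top x_i).$$

Thus $u^\top\Omega v$ has the required limiting mean and vanishing variance. □

Apply Lemma A.4 to the combination in Lemma A.3, and put

$$U=\sum_k\pi_k(S)\widehat CA_k+\sum_j\frac{\lambda_j}{\theta_j}\Pi_jW .$$

Then $(W^+_\parallel-U)^\top x_i\to0$ in every $L^r$, and

$$U^\top\Omega U=J_*+O(\varepsilon),\qquad U^\top\Omega W=J_*+O(\varepsilon).\tag{8}$$

Write $\mathbb E_x$ for integration over $x\sim N(0,\Omega)$ with everything else fixed.

**Lemma A.5** (Decoupling from nonlinear rules)**.** *Let $L:\mathbb R^d\to\mathbb R$ be Lipschitz. Put $\bar L(z)=\mathbb EL(z+\xi)$, where $\xi\sim N(0,J_0-J_*)$. For all functions $\phi_n(S,\widehat C,x)$ with $\mathbb E_x\phi_n^2\le1$,*

$$\limsup_n\ \mathbb E\Big(\mathbb E_x\big[\phi_n\{L(W^\top x)-\bar L(U^\top x)\}\big]\Big)^2\le c_L\sqrt\varepsilon,$$

*where $c_L$ does not depend on $\varepsilon$ or $\phi_n$.*

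*Proof.* Put $\Delta_i=L(W^\top x_i)-\bar L\{(W_\parallel^+)^\top x_i\}$. By Lemma A.4, the expectation to be bounded equals

$$\mathbb E\{\phi_n(x_1)\phi_n(x_2)\Delta_1\Delta_2\}+o(1).$$

The product $\phi_n(x_1)\phi_n(x_2)$ is a function of $\mathcal G=(S^+,\widehat C,\mathbf x)$ and has $L^2$ norm at most one. Let $O'$ be a conditionally independent copy of $O$ given $\mathcal G$, and mark the quantities computed from it by primes. Cauchy–Schwarz bounds the displayed expectation by

$$\|\mathbb E(\Delta_1\Delta_2\mid\mathcal G)\|_2=\{\mathbb E(\Delta_1\Delta_1'\Delta_2\Delta_2')\}^{1/2}.$$

As noted before (7), $O'$ can be drawn from $(S^+,\widehat C)$ without using $\mathbf x$. The columns of $S^+(W^+_\parallel)'$ and $S^+(W^+_\perp)'$ are therefore observable from the enlarged sample. They have norm $O(1)$. By Lemma A.3(b), their inner products with the columns of $W_\perp^+$ are $O(\varepsilon)$.

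Apply (7) to $[W_\perp^+,W_\parallel^+,(W_\perp^+)',(W_\parallel^+)']$. The two score vectors may be replaced by conditionally independent Gaussian vectors, at a cost of $o(1)$. By (6) and the preceding paragraph, their covariance is within $O(\varepsilon)$ of the covariance obtained by replacing the first block of scores with an independent copy of $\xi$.

After this last replacement, $\Delta_i$ has mean zero given the other three blocks, and those blocks determine $\Delta_i'$. Thus $\Delta_i\Delta_i'$ has mean zero. Square roots of the two covariance matrices differ by $O(\sqrt\varepsilon)$, and $L$ is Lipschitz. Before the replacement, the conditional mean of $\Delta_i\Delta_i'$ is therefore $O(\sqrt\varepsilon)$.

Multiplying over $i=1,2$ gives $O(\varepsilon)$. Bounded moments control the exceptional events. □

### A.6 Proofs of the main theorems

For a subspace $\mathcal S$, let $\mathcal P$ denote the projection onto it in the $\Omega$-inner product.

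*Proof of Theorem 3.1(b).* Choose a measurable orthonormal basis $Q$ of the reduction. Apply Lemma A.5 with $L$ a coordinate function and $\phi_n$ a fixed multiple of a coordinate of $Q^\top x$. Since the dimension is bounded,

$$\limsup_n\mathbb E\|\mathcal P(W-U)\|^2\le c\sqrt\varepsilon .$$

By (8), $(\mathcal PU)^\top\Omega\,\mathcal PU\preceq U^\top\Omega U=J_*+O(\varepsilon)$. Also $J(\widehat{\mathcal S}_n)=(\mathcal PW)^\top\Omega\,\mathcal PW$. Markov's inequality and $\varepsilon\downarrow0$ complete the proof. □

**Lemma A.6** (Attainment)**.** *Suppose that a moment reduction $\mathcal S$ of bounded dimension contains the columns of a matrix $\widetilde U=U+O(\varepsilon)$. Then*

$$J(\mathcal S)=J_*+O(\varepsilon),\qquad \mathcal PW=U+O(\sqrt\varepsilon).$$

*Proof.* The Pythagorean identity and (8) give

$$0\preceq(\mathcal PW-\widetilde U)^\top\Omega(\mathcal PW-\widetilde U)=J(\mathcal S)-J_*+O(\varepsilon).$$

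Theorem 3.1(b) bounds the right side above by $O(\varepsilon)I_d$. □

*Proof of Theorem 3.1(a).* Take $\mathcal S=\mathcal K_a+\operatorname{col}\Pi$, with $a$ large enough that $\mathcal S$ contains $U$. On the exceptional event where $\Pi$ has the wrong rank, use $\mathcal K_a$. Lemma A.6 applies. Let $Q$ be a basis of $\mathcal S$.

Let $\rho_f$ be the density of $N(Bf,\Psi)$ relative to $N(0,\Omega)$. Put $\widetilde\rho_f=\mathbb E_x(\rho_f\mid Q^\top x)$ and $\phi_y=\ell\{y,g_n(\widehat\Sigma,\widehat C,x)\}$. Then

$$\operatorname{Risk}(g_n)=\int\mathbb E_x(\phi_y\rho_f)\,dP_{F,Y}(f,y).$$

Replacing $\rho_f$ by $\widetilde\rho_f$ gives the risk of a randomized rule based on the scores. That rule redraws $x$ from $N(0,\Omega)$ conditional on $Q^\top x$ and then applies $g_n$. Consequently,

$$\operatorname{Risk}(g_n)\ge\mathcal R\{J(\mathcal S)\}-\int\big|\mathbb E_x\{\phi_y(\rho_f-\widetilde\rho_f)\}\big|\,dP_{F,Y}.\tag{9}$$

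Fix $(f,y)$. With $W_2=\Omega^{-1}B_2$, the Woodbury identity gives

$$\Psi^{-1}=\Omega^{-1}+W_2(I-B_2^\top W_2)^{-1}W_2^\top .$$

Hence $\log\rho_f$ is a concave quadratic function of $W^\top x$ with convergent coefficients. It follows that $\rho_f$ can be approximated arbitrarily well in $L^1\{N(0,\Omega)\}$, uniformly for large $n$, by $L(W^\top x)$ with a fixed Lipschitz $L$.

Given the scores, $W^\top x$ is Gaussian with mean $(\mathcal PW)^\top x$ and covariance $W^\top\Omega W-J(\mathcal S)$. By Lemma A.6, the conditional expectation of $L(W^\top x)$ is within $O(\sqrt\varepsilon)$ of $\bar L(U^\top x)$ in $L^1$.

Lemma A.5 now shows that the expected integrand in (9) vanishes as $n\to\infty$ and then $\varepsilon\downarrow0$. The integrand is at most $2$, so the same holds for the expected integral. Lemma A.6 and continuity of $\mathcal R$ complete the proof. □

*Proof of Theorem 3.2(a).* The columns of $\pi_k(S)\widehat C$, $k<a$, span $\mathcal K_a$. By Lemma A.4, their limiting $\Omega$-Gram matrix is the moment matrix of $\lambda\nu_{CC}(d\lambda)$. It is nonsingular because $N\succeq(\gamma/K)I_q$ and $\mu$ has infinite support.

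Thus $J(\mathcal K_a)$ converges to the Gram matrix of a projection in $L^2(\lambda\nu)$. The constant functions in the $W$-coordinates are projected onto polynomials of degree less than $a$ in the $C$-coordinates. Polynomials are dense, so as $a\to\infty$ this matrix increases to

$$\int\lambda MN^{-1}M^\top d\mu+\sum_j\lambda_j\,\nu_{WC}(\{\lambda_j\})\,\nu_{CC}(\{\lambda_j\})^\dagger\,\nu_{WC}(\{\lambda_j\})^\top .$$

By Lemma A.2, this equals $J_*-J_{\rm res}$. □

*Proof of Theorem 3.2(b).* By Lemma A.6, it suffices to show that unit vectors in $\operatorname{col}\Pi$ are arbitrarily close to $\widehat{\mathcal S}(a,b)$ when $a$ is large, with probability tending to one.

The limiting Gram matrix of $\Pi_j\widehat C$ has rank $r_j$. Split $\operatorname{col}\Pi_j$ into the span of the $r_j$ leading left singular vectors of $\Pi_j\widehat C$ and its orthogonal complement. Summing over $j$ gives $\Pi=\Pi^1+\Pi^0$, where $\Pi^0$ has rank $b_0$.

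Polynomial approximation in $L^2(\nu_{CC})$ shows that $\Pi_j\widehat C$ is arbitrarily close to $\mathcal K_a$ for large $a$. Its $r_j$ leading singular values are bounded below. For any $\varepsilon'>0$ and all large fixed $a$, it follows that $\|(I-P_a)\Pi^1\|\le\varepsilon'$ with probability tending to one. This finishes the proof if $b_0=0$.

For a unit vector $w$ in the $j$th part of $\operatorname{col}\Pi^0$, both $\widehat C^\top w$ and $Sw-\lambda_jw$ tend to zero. Hence $\widehat C^\top S^kw\to0$ for each $k$. The Krylov matrix has a nonsingular limiting Gram matrix, so $\|P_a\Pi^0\|\to0$. With $A=I-P_a$, this gives

$$ASA=\Pi^0S\Pi^0+(I-\Pi^0)ASA(I-\Pi^0)+o_P(1).$$

Let $\lambda_*$ be the smallest $\lambda_j$ with $m_j>r_j$. The $b_0$ nonzero eigenvalues of the first term are at least $\lambda_*-o_P(1)$.

The corresponding spike lies above the bulk. There is therefore a constant $\lambda_-<\lambda_*$ such that $S\preceq\lambda_-I+\|S\|\Pi$ with probability tending to one. The second term then has norm at most $\lambda_-+\|S\|\varepsilon'^2+o_P(1)$.

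For small $\varepsilon'$, a fixed gap separates the two terms. The projector onto the $b_0$ leading residual directions is therefore $\Pi^0+o_P(1)$. These directions belong to $\widehat{\mathcal S}(a,b)$ for every $b\ge b_0$. □
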